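# Convergence at Every Sensitivity and Matching Deployment Bounds in Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, deploying a model changes the data, and a model is stable if retraining on the data it induces returns it unchanged. Repeated Risk Minimization reaches a stable model when a sensitivity ratio $\rho$ is below $1$. Khorsandi et al. introduced Affine Risk Minimizers (ARM), which retrain on combinations of past datasets, and stated a convergence guarantee for $\rho<2/\sqrt3$. We remove the restriction on $\rho$. An ARM with nonnegative, data-dependent weights converges to the stable set on every instance, and to a single stable model whenever that set is totally disconnected, for example finite. For no $\rho>1$ can the last condition be dropped, whatever the weights. In particular, the earlier guarantee is false as stated. We also determine the cost of stability. For every bounded, convex and compact class of real-valued predictors, the number of deployments needed to reach accuracy $\delta$ is the packing number of the class at scale $\Theta(\delta/(\rho-1))$, up to factors polynomial in $1/\delta$. The constants are uniform for $1<\rho\le2$. An ARM attains the upper bound, and the lower bound holds for all deterministic algorithms, with a square-root version for randomized ones.

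## 1 Introduction

People respond to the models that judge them. Borrowers adjust their finances to a credit score, and hospitals adjust their practice to a quality rating. A model fitted before deployment therefore meets different data afterwards. Perdomo et al. (2020) formalized this effect and studied *Repeated Risk Minimization* (RRM), which refits the model to the most recent data. RRM converges when a ratio $\rho$, comparing the population's response with the curvature of the loss, is below one.

Khorsandi et al. (2025) proposed keeping the older datasets. Their *Affine Risk Minimizers* fit each new model to an affine combination of the distributions seen so far. Their Theorem 4 states that averaging the last two distributions converges for $\rho<2/\sqrt3\approx1.155$. They ask how far this range can be extended, and their lower bounds on the rate of ARM leave a gap of at least a factor $2$ per iteration.

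We answer this question under their assumptions. With weights chosen from the observed data, ARM approaches stability at every value of $\rho$. The ratio $\rho$ then governs the number of deployments, which we bound from above and below for each model class.

**Contributions.** ① We give an ARM that converges to the stable set for every $\rho$, and to a stable point if that set is totally disconnected (Theorem 1). ② We show that, without this condition, convergence to a point can be guaranteed exactly when $\rho\le1$ (Theorems 1 and 2). ③ We bound the deployments of a second ARM by the packing number at scale $\delta/(\rho-1)$ (Theorem 3). ④ We prove a matching lower bound, class by class, for arbitrary deterministic algorithms (Theorem 4). ⑤ We close the gap in the rate of ARM for $\rho<1$ (Proposition 5).

## 2 Related Work

Perdomo et al. (2020) analyze RRM under Wasserstein sensitivity to the parameters. Mofakhami et al. (2023) use $\chi^2$ sensitivity to the predictions. Khorsandi et al. (2025), the closest work to ours, sharpen the second analysis and introduce ARM. We treat both frameworks.

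For $\rho>1$, Anagnostides et al. (2026) prove that finding a stable point is PPAD-hard, including on well-bounded convex domains, and can require $2^{\Omega(d)}$ queries in dimension $d$. They and Diakonikolas (2025) give efficient methods when $\rho-1$ is small relative to the accuracy. Farina and Perdomo (2026a, 2026b) allow arbitrary distribution maps by seeking a stable *randomized mixture* of models, which they convert to a single model when $\rho\le1$. We seek a single model for every $\rho$.

Exponential query bounds for Brouwer fixed points are known on cubes and balls (Hirsch et al., 1989; Chen and Deng, 2008; Rubinstein, 2016; Attias et al., 2025). Our lower bound uses the hidden path of Hirsch et al. and Rubinstein's idea of reserving one direction for the default motion. The new part is an embedding of such paths in an arbitrary convex set, using only its packing number.

Our algorithms also borrow established ideas. Solving for self-consistent interpolation weights resembles weak calibration (Kakade and Foster, 2008). Following fixed points of successively finer approximations is due to Eaves (1972). Anchoring is due to Halpern (1967), and Diakonikolas (2025) applies it to mildly expansive maps. The additional constraint here is that an ARM cannot query a point of its choice. Every model it deploys must minimize the risk on data already collected.

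## 3 Performative Stability and ARM

Let $\mathcal F$ be a convex compact subset of a real Hilbert space, with norm $\|\cdot\|$ and diameter $R>0$. Deploying $f\in\mathcal F$ reveals a distribution $D(f)$. For weights summing to one, write
$$\Phi\Big(\sum_i\alpha_i[f_i]\Big)=\arg\min_{f\in\mathcal F}\ \sum_i\alpha_i\,\mathbb E_{z\sim D(f_i)}\,\ell(f;z),\qquad G(f)=\Phi([f]),$$
where $[f]$ is the point mass at $f$. The stable set is $\mathcal S=\{f:G(f)=f\}$. A model is *$\delta$-stable* if $\|f-G(f)\|\le\delta$.

RRM is the iteration $f_{t+1}=G(f_t)$. An ARM is any iteration of the form
$$f_{t+1}=\Phi\Big(\sum_{i\le t}\alpha^{(t)}_i[f_i]\Big),\qquad \sum_{i\le t}\alpha_i^{(t)}=1 .$$
The weights may depend on the distributions observed so far. We call the ARM *convex* if they are nonnegative.

We work under either of the following assumptions. As usual, risks are finite and gradients commute with expectations.

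**Assumption 1** *($\chi^2$ framework).* The class $\mathcal F$ consists of predictors in $L^2(p)$ for a base distribution $p$, and $\ell(f;z)=\ell(f(x),y)$ for $z=(x,y)$. The loss is differentiable and $\gamma$-strongly convex in the prediction, and $|\nabla_{\hat y}\ell(f(x),y)|\le M$. With $\|h\|_P^2=\mathbb E_P|h(x)|^2$, there are $c,C>0$ such that for all $f,f',g\in\mathcal F$,
$$\chi^2(D(f'),D(f))\le\frac\epsilon C\|f-f'\|^2,\qquad c\|f-f'\|^2_{D(g)}\le\|f-f'\|^2\le C\|f-f'\|^2_{D(g)} .$$
Set $\rho=\sqrt\epsilon M/\gamma$.

**Assumption 2** *(Wasserstein framework).* The class $\mathcal F$ is a parameter set. The loss is differentiable and $\gamma$-strongly convex in $f$, its gradient in $f$ is $\beta$-Lipschitz in $z$, and $\mathcal W_1(D(f),D(f'))\le\epsilon\|f-f'\|$. Set $\rho=\epsilon\beta/\gamma$.

Assumption 1 is the setting of Theorem 4 of Khorsandi et al. The hypotheses of their Theorem 1 imply it with $\epsilon C/c$ in place of $\epsilon$. Since $\epsilon$ is only an upper bound, an instance with ratio $\rho$ also has every larger ratio.

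Our upper bounds use the assumptions only through the following lemma, proved in Appendix A.

**Lemma 1 (Sensitivity of mixtures).** *For every probability vector $w$ and every $\eta\in[0,1]$,*
$$\Big\|\Phi\Big(\sum_iw_i[f_i]\Big)-\Phi\Big(\sum_iw_i[f_i']\Big)\Big\|^2\le\rho^2\sum_iw_i\|f_i-f_i'\|^2,\tag{1}$$
$$\big\|\Phi\big(\eta[g]+(1-\eta)[f]\big)-G(f)\big\|\le\rho\eta\|g-f\|.\tag{2}$$
*In particular, $G$ is $\rho$-Lipschitz and $\Phi(\sum_i w_i[f_i])$ is continuous in $w$.*

## 4 Convergence at Every Sensitivity

We weight each snapshot by its proximity to the model about to be deployed. For models $g_0,\dots,g_n$ and a bandwidth $r>0$, define the probability vector
$$w_i(f)\ \propto\ \Big(r+\min_{j\le n}\|f-g_j\|-\|f-g_i\|\Big)_+ .\tag{3}$$
It is continuous in $f$. Any solution of $f=\Phi(\sum_iw_i(f)[g_i])$ is a valid ARM step, and finding one needs no new data. There may be many solutions. Our algorithm, defined in Appendix B, moves among them in steps that shrink to zero.

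**Theorem 1 (ARM convergence at every sensitivity).** *Let Assumption 1 or 2 hold, and let $f_0\in\mathcal F$ be arbitrary.*

*(i) There is a convex ARM, whose definition does not involve $\rho$, such that*
$$\operatorname{dist}(f_t,\mathcal S)\to0\qquad\text{and}\qquad\|f_{t+1}-f_t\|\to0 .$$
*Its cluster points form a connected subset of $\mathcal S$. Hence, if $\mathcal S$ is totally disconnected, for example finite or countable, then $f_t$ converges to a stable point.*

*(ii) If $\rho\le1$, a convex ARM with prescribed weights and two snapshots per step converges to a stable point, whatever the set $\mathcal S$.*

Both statements concern the entire sequence of deployed models. No averaging of models or choice of a subsequence is involved.

### 4.1 Tightness Analysis

The condition on $\mathcal S$ in part (i) and the threshold in part (ii) are both needed.

**Theorem 2 (No unconditional convergence above one).** *For every $\rho>1$, the following instances exist under Assumption 1 with $c=C=1$, and under Assumption 2.*

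*(i) An instance and an initialization from which no ARM converges to a stable point. This holds even for signed weights chosen with full knowledge of the instance. The stable set is a line segment.*

*(ii) A two-dimensional instance with a unique stable point, and an initialization, for which the rule $f_{t+1}=\Phi(\frac12[f_t]+\frac12[f_{t-1}])$ does not converge.*

The proof is in Appendix C. For $1<\rho<2/\sqrt3$, each part contradicts Theorem 4 of Khorsandi et al.

The discrepancy comes from one step in their Appendix E. With $m_t$ the largest of the last $n$ step lengths, that step uses $\|f_t-f_{t-n}\|^2\le n\,m_t^2$. The triangle inequality gives only $n^2m_t^2$. After this correction, their factor $\sqrt3/2$ becomes $1$.

## 5 Saving Deployments: Anchored Affine Risk Minimizers

Let $N(r)$ be the largest number of models in $\mathcal F$ with pairwise distances at least $r$. Interpolating directly with (3) explores $\mathcal F$ at scale $\delta/\rho$. When $\rho$ is near one, the much coarser scale $\delta/(\rho-1)$ suffices, provided we first run a short two-snapshot iteration from each explored point.

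For $\eta\in(0,1]$ and an anchor $g$, define
$$H_0(g)=g,\qquad H_{j+1}(g)=\Phi\big(\eta[g]+(1-\eta)[H_j(g)]\big).\tag{4}$$
Given $\rho>1$ and $0<\delta\le R$, set
$$\eta=1-\rho^{-4},\qquad r=\frac{\delta}{24\rho(\rho-1)},\qquad k=\Big\lceil\log_\rho\frac{4\rho R}\delta\Big\rceil .$$
The *anchored ARM* starts from $g_0=f_0$. In stage $n$ it deploys $H_0(g_n),\dots,H_k(g_n)$. It then takes as $g_{n+1}$ any solution of
$$g=\Phi\Big(\sum_{i\le n}w_i(g)\big(\eta[g_i]+(1-\eta)[H_k(g_i)]\big)\Big),\tag{5}$$
with weights given by (3).

**Theorem 3 (Anchored ARM upper bound).** *Under Assumption 1 or 2, the anchored ARM is a well-defined convex ARM. It deploys a $\delta$-stable model within*
$$\left(N\Big(\frac{\delta}{24\rho(\rho-1)}\Big)+1\right)\left(3+\frac{\log(4R/\delta)}{\log\rho}\right)$$
*deployments.*

The proof is in Appendix D. The learner can recognize the successful model, since deploying $f$ determines $G(f)$.

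## 6 Lower Bounds for All Algorithms

We now allow any algorithm that knows $\mathcal F$, the loss and the constants. It may deploy any model in $\mathcal F$ and observes the induced distribution exactly. Its output counts as a deployment.

**Theorem 4 (Lower bound for every class).** *Under Assumption 2, let $\mathcal F$ be any convex compact set. Under Assumption 1, let it be any convex compact class of uniformly bounded real-valued predictors. Let $\rho>1$, and suppose that*
$$\sigma:=\frac{10^8\,\delta}{\min\{\rho-1,1\}}\le R .\qquad\text{Put}\quad B=10^{-5}\Big(\frac\sigma R\Big)^3N(\sigma).$$
*A deterministic algorithm that finds a $\delta$-stable model on every instance with class $\mathcal F$ and ratio $\rho$ needs at least $B$ deployments in the worst case. A randomized algorithm with success probability at least $1/2$ needs at least $\sqrt B$. The hard instances have a unique stable point.*

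For $1<\rho\le2$, Theorems 3 and 4 place the optimal deterministic number of deployments between
$$N\Big(\frac{10^8\delta}{\rho-1}\Big)\qquad\text{and}\qquad N\Big(\frac{\delta}{48(\rho-1)}\Big),$$
up to fixed powers of $R/\delta$. For larger $\rho$ the same holds with constants depending on $\rho$. At this precision, nothing is lost by only retraining on mixtures of past data. We have not optimized the constants.

**Proof Sketch.** We move a large part of a packing into a hyperplane orthogonal to a diameter of $\mathcal F$. A hidden path starts at one end of the diameter and then runs along segments between packing points. Retraining moves a model forward if it lies on the path, and toward the start if it lies far away. Only the end of the path is stable. A deployment obstructs few of the possible segments, so the path can be extended unseen for a long time. Appendix E gives the full proof.

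### 6.1 Lower Bound in the Contractive Regime

For ARM, Khorsandi et al. state lower bounds of order $(\rho/(2+1/e))^t$ and $(\rho/2)^t$ in the two frameworks. Both constant factors can be removed.

**Proposition 5 (Exact ARM rate below one).** *Let $0<L<\rho\le1$. Under either assumption, there are an instance with a unique stable point $f_{\rm PS}$ and an initialization such that every ARM satisfies $\|f_t-f_{\rm PS}\|\ge L^t\|f_0-f_{\rm PS}\|>0$ for all $t$.*

The factor $\rho$ achieved by RRM is therefore optimal among ARMs. For abstract contractions this is known (see Park and Ryu, 2022). Appendix F transfers it to both frameworks with the span argument that Khorsandi et al. also use.

## 7 Examples

We apply Theorems 3 and 4 with standard packing estimates, taking $1<\rho\le2$.

**Lipschitz predictors.** For the $1$-Lipschitz functions $[0,1]^q\to[0,1]$ under the uniform distribution, $\log N(r)=\Theta_q(r^{-q})$. As $\delta\to0$, the optimal number of deployments is $\exp(\Theta_q(((\rho-1)/\delta)^q))$, for deterministic and randomized algorithms alike.

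**Ensembles.** For the convex hull of $d$ models of norm at most one, Maurey's sampling argument gives $N(r)\le d^{\lceil 9/r^2\rceil}$. At any fixed accuracy, polynomially many deployments in $d$ suffice. On a $d$-dimensional ball, exponentially many are necessary once $\delta/(\rho-1)$ is a small constant.

**Nearly contractive feedback.** If $\rho\le1+\delta/(50R)$, apply Theorem 3 with this upper bound as the ratio. The packing number is then $1$, and $O((R/\delta)\log(4R/\delta))$ deployments suffice. ARM thus matches the dimension-free regime $\rho-1=O(\delta/R)$ of Diakonikolas (2025).

## 8 Conclusion

Retraining on adaptively weighted past data converges to the stable set at every sensitivity. It converges to a point when $\rho\le1$ or the stable set is totally disconnected, and otherwise it can fail to do so for every choice of weights. Above $\rho=1$, the cost is governed by the packing number of the model class, and an ARM is optimal up to polynomial factors and a constant change of scale.

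## A Auxiliary Lemmas and Technical Results

**Proof of Lemma 1.** We adapt the comparison arguments of Perdomo et al. and Mofakhami et al. to mixtures. Let $P,Q$ be convex combinations of distributions of the form $D(f)$. Their risks are continuous and strongly convex on $\mathcal F$, so they have unique minimizers $f_P,f_Q$. Put $h=f_P-f_Q$.

*Under Assumption 1.* Let $a_P(z)=\langle h(x),\nabla_{\hat y}\ell(f_P(x),y)\rangle$, and define $a_Q$ with $f_Q$ inside the gradient. Optimality and strong convexity give
$$\int a_P\,dP\le0\le\int a_Q\,dQ,\qquad a_P-a_Q\ge\gamma|h|^2 .$$
Let $S=\lambda P+(1-\lambda)Q$, so that $S=P-(1-\lambda)(P-Q)=Q+\lambda(P-Q)$. By Cauchy–Schwarz,
$$\gamma\|h\|_S^2\le\int(a_P-a_Q)\,dS\le-\int\big((1-\lambda)a_P+\lambda a_Q\big)\,d(P-Q)\le M\|h\|_S\Big(\int\frac{(dP-dQ)^2}{dS}\Big)^{1/2}.$$
Norm equivalence passes to the mixture $S$. Hence
$$\|h\|^2\le\frac{CM^2}{\gamma^2}\int\frac{(dP-dQ)^2}{dS}.\tag{6}$$

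For (1), take $\lambda=\frac12$, $P=\sum w_iP_i$ and $Q=\sum w_iQ_i$, where $P_i=D(f_i)$ and $Q_i=D(f_i')$. The function $(a,b)\mapsto a^2/b$ is jointly convex, and $\frac2{a+b}\le\frac1{2a}+\frac1{2b}$. So the integral in (6) is at most
$$\sum_iw_i\int\frac{2(dP_i-dQ_i)^2}{dP_i+dQ_i}\le\sum_iw_i\frac{\chi^2(P_i,Q_i)+\chi^2(Q_i,P_i)}2\le\frac\epsilon C\sum_iw_i\|f_i-f_i'\|^2 .$$
For (2), take $\lambda=0$, $Q=D(f)$ and $P=\eta D(g)+(1-\eta)D(f)$. The integral equals $\eta^2\chi^2(D(g),D(f))$.

*Under Assumption 2.* Let $a_P(z)=\langle h,\nabla\ell(f_P;z)\rangle$, and similarly $a_Q$. Then
$$\gamma\|h\|^2\le\int(a_P-a_Q)\,dP\le\int a_Q\,d(Q-P)\le\beta\|h\|\sum_iw_i\mathcal W_1(P_i,Q_i).$$
Thus $\|h\|\le\rho\sum_iw_i\|f_i-f_i'\|$, which implies (1) and (2).

*Continuity.* Two weight vectors $w,w'$ on the same models can be coupled to disagree with probability $\|w-w'\|_1/2$. By (1), the squared distance between their minimizers is at most $\rho^2R^2\|w-w'\|_1/2$. ∎

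**Lemma 2 (Realizing a Lipschitz map).** *Let $T:\mathcal F\to\mathcal F$ be $L$-Lipschitz, let $\rho>L$, and let $\Pi$ be the projection onto $\mathcal F$. There is an instance of Assumption 2 with ratio $\rho$ in which*
$$\Phi\Big(\sum_i\alpha_i[f_i]\Big)=\Pi\Big(\sum_i\alpha_iT(f_i)\Big)\tag{7}$$
*for all real weights summing to one. If $\mathcal F\subset L^2(p)$ consists of uniformly bounded real functions, there is also such an instance of Assumption 1 with $c=C=1$. In both cases the loss and the constants depend only on $\mathcal F,L,\rho$, and $D(f)$ depends on $T$ only through $T(f)$.*

**Proof.** For Assumption 2, take $\ell(f;z)=\frac12\|f-z\|^2$, and let $D(f)$ be the point mass at $T(f)$.

For Assumption 1, let $|f|\le b$ on $\mathcal F$ and choose $Y>b$. Under $D(f)$, draw $x\sim p$ and then $y\in\{-Y,Y\}$ with conditional mean $T(f)(x)$. The loss $\frac12(\hat y-y)^2$ has $\gamma=1$ and $M=Y+b$. Moreover,
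$$\chi^2(D(f'),D(f))=\int\frac{(T(f)-T(f'))^2}{Y^2-T(f)^2}\,dp\le\frac{L^2}{Y^2-b^2}\|f-f'\|^2 .$$
The resulting ratio $L\sqrt{(Y+b)/(Y-b)}$ is at most $\rho$ for large $Y$.

In both instances, the combined risk of $f$ is $\frac12\|f-\sum_i\alpha_iT(f_i)\|^2$ plus a constant. This gives (7). ∎

**Lemma 3 (Browder, 1960; see Solan and Solan, 2021, Theorem 1.1).** *Let $\Delta\subset\mathbb R^n$ be nonempty, convex and compact, let $I$ be a compact interval, and let $F:I\times\Delta\to\Delta$ be continuous. Then $\{(s,\alpha):F(s,\alpha)=\alpha\}$ has a connected subset whose projection to the first coordinate is $I$.*

## B Proof of Theorem 1

**The algorithm for part (i).** Let $w^n(f)$ be the weights (3) for the models $f_0,\dots,f_n$ and bandwidth $2^{-n}$, padded with zeros. For real $s\ge0$, define $w^s$ by linear interpolation between consecutive integers. Put
$$G_s(f)=\Phi\Big(\sum_iw_i^s(f)[f_i]\Big).$$
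The map $G_0$ is constant, with value $G(f_0)$. Let $Z_0=\{G(f_0)\}$, and for $n\ge1$ let
$$Z_n=\{f\in\mathcal F: f=G_s(f)\text{ for some }s\in[n-1,n]\}.$$
This set is known once $f_n$ has been deployed. At that moment, fix a finite $2^{-n}$-net $Y_n\subseteq Z_n$.

Form a graph whose $n$th layer consists of the pairs $(n,y)$ with $y\in Y_n$. Distinct vertices $(n,y)$ and $(n',y')$ are adjacent if
$$|n-n'|\le1\quad\text{and}\quad\|y-y'\|\le2^{-n}+2^{-n'} .\tag{8}$$
The algorithm performs a depth-first walk from the root $(0,G(f_0))$. It moves to an unvisited neighbor if there is one, and otherwise returns to the parent. At time $t\ge1$ it occupies a vertex $(n_t,f_t)$ and deploys $f_t$.

Since $n_t\le t-1$, all neighbors of the current vertex lie in layers $0,\dots,t$, which are known. Each model in these layers minimizes the risk on a convex combination of $D(f_0),\dots,D(f_t)$. So the walk is a convex ARM.

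**The walk never stops.** Suppose it stops at time $t$, at the root and with no unvisited neighbor. It has then visited the whole component of the root in layers $0,\dots,t$. This component therefore misses layer $t$.

Apply Lemma 3 on $[0,t]$ and the simplex of weights on $f_0,\dots,f_t$, with
$$F(s,\alpha)=w^s\Big(\Phi\Big(\sum_i\alpha_i[f_i]\Big)\Big).$$
Mapping the resulting connected set by $(s,\alpha)\mapsto(s,\Phi(\sum_i\alpha_i[f_i]))$ gives a connected set $\Gamma$ of pairs $(s,f)$ with $f=G_s(f)$. It meets both $s=0$ and $s=t$.

For each vertex in layers $0,\dots,t$, put
$$\Gamma_{n,y}=\{(s,f)\in\Gamma: s\in[n-1,n],\ \|f-y\|\le2^{-n}\}.$$
These sets form a finite closed cover of $\Gamma$. The intersection graph of the nonempty ones is therefore connected. Intersecting sets correspond to adjacent vertices, by (8). The set of the root is nonempty, and so is some set in layer $t$. This is a contradiction.

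**Convergence.** Each vertex has finite degree, so the walk visits it finitely often. Each layer is finite, so $n_t\to\infty$. By (8), $\|f_{t+1}-f_t\|\to0$.

Let $e_n=\sup_t\min_{i\le n}\|f_t-f_i\|$. The set of iterates is totally bounded, so $e_n\downarrow0$. If $n=n_t\ge1$, then $f_t=G_s(f_t)$ for some $s\in[n-1,n]$. Every model with positive weight in $w^s(f_t)$ is within $e_{n-1}+2^{1-n}$ of $f_t$. Thus (1) gives
$$\|f_t-G(f_t)\|\le\rho\,\big(e_{n_t-1}+2^{1-n_t}\big)\to0 .$$
By continuity of $G$, every cluster point is stable. By compactness, $\operatorname{dist}(f_t,\mathcal S)\to0$.

Suppose the cluster set splits into two nonempty compact sets at distance $3\tau>0$. Eventually every iterate is within $\tau$ of one of them, and every step is shorter than $\tau$. The sequence can then no longer pass between the two sets, a contradiction. So the cluster set is connected, which proves (i).

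**Part (ii).** Let $g_1=f_0$. In stage $j\ge1$, run (4) from the anchor $g_j$ with $\eta=1/j$ for $k=2j^2$ steps, and put $g_{j+1}=H_k(g_j)$. By (1), successive differences in (4) shrink by a factor of at most $\sqrt{1-\eta}$. Together with (2), this gives
$$\|g_{j+1}-G(g_{j+1})\|\le(1-1/j)^{j^2}R+R/j\to0 .$$
So the anchors have a stable cluster point $f^*$. By (1),
$$\|H_{i+1}(g_j)-f^*\|^2\le\eta\|g_j-f^*\|^2+(1-\eta)\|H_i(g_j)-f^*\|^2 .$$
By induction, every model deployed after $g_j$ is within $\|g_j-f^*\|$ of $f^*$. The whole sequence therefore converges to $f^*$. ∎

## C Proof of Theorem 2

**Part (i).** Take features $n\in\{0,1,2,\dots\}$ with $p(n)=2^{-n-1}$. Let $\mathcal F$ consist of the functions $f=(s,u_1,u_2,\dots)$ with $s=f(0)\in[-1,1]$ and $u_n=f(n)\in[0,1]$. This class is convex and compact in $L^2(p)$, and $\Pi$ clips each coordinate. With the convention $u_0=1$, define
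$$V(f)(0)=\sum_{n\ge1}(-2)^{-n}(1-u_n),$$
$$V(f)(n)=u_n+u_{n+1}+\min\Big\{u_{n-1},\big((-1)^ns-\tfrac12\big)_+\Big\}\qquad(n\ge1).$$

For two models with difference $\Delta f$, we have $|\Delta V(0)|\le2\|\Delta f\|$ and
$$|\Delta V(n)|\le|\Delta u_n|+|\Delta u_{n+1}|+|\Delta u_{n-1}|+|\Delta s| .$$
In $L^2(p)$, these five contributions have norms at most $\sqrt2$, $1$, $\sqrt2$, $1/\sqrt2$ and $1$ times $\|\Delta f\|$. So $V$ is $6$-Lipschitz, and
$$T(f)=\Pi\Big(f+\frac{\rho-1}7V(f)\Big)$$
has Lipschitz constant below $\rho$. Realize $T$ by Lemma 2.

*The stable set.* If all $u_n=1$, then $f$ is stable for every $s$. Suppose some other $f$ is stable, and let $k$ be the first index with $u_k<1$. Stability forces $V(f)(k)=0$. Hence $u_k=u_{k+1}=0$ and $(-1)^ks\le\frac12$. Repeating the argument gives $u_n=0$ for all $n\ge k$.

Then $V(f)(0)=\frac23(-2)^{-k}$, so stability of coordinate $0$ forces $s=(-1)^k$. This contradicts $(-1)^ks\le\frac12$. Thus $\mathcal S=[-1,1]\times\{(1,1,\dots)\}$.

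*No ARM converges to a stable point.* Start at $f_0=0$. Let $k_t$ be the largest $n\ge1$ such that $f_i(n)\ne0$ for some $i\le t$, or $0$ if there is none. For $n>k_t$ and $i\le t$, the value $T(f_i)(n)$ is zero unless $f_i$ has $u_{n-1}>0$ and $(-1)^ns>\frac12$. By (7), $k_{t+1}\le k_t+1$, and hence $k_t\le t$.

Convergence to a point of $\mathcal S$ would force $k_t\to\infty$. For each $n\ge2$, the increase from $n-1$ to $n$ requires an iterate $f_i$ with $f_i(n-1)>0$ and $(-1)^nf_i(0)>\frac12$. Such an iterate has $i\ge n-1$. So $f_t(0)$ is infinitely often above $\frac12$ and infinitely often below $-\frac12$, which rules out convergence.

**Part (ii).** Identify the real functions on two equally likely features isometrically with $\mathbb C$, and let $\mathcal F$ be the unit disc. Choose $\phi\in(0,1)$ small enough that
$$\lambda=\frac{e^{3i\phi/2}}{\cos(\phi/2)}$$
satisfies $|\lambda|<\min\{\rho,2\}$. Realize $T(f)=\Pi(\lambda f)$ by Lemma 2. Its only fixed point is $0$, because $\lambda$ is not real.

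While the projection is inactive, the rule reads $f_{t+1}=\lambda(f_t+f_{t-1})/2$. Its characteristic roots are $e^{i\phi}$ and a number $\mu$ with $|\mu|=|\lambda|/2<1$. With $f_1=G(f_0)=\lambda f_0$,
$$f_t=f_0\big(Ae^{it\phi}+(1-A)\mu^t\big),$$
where $A\ne0$ because $\lambda\ne\mu$. For small $f_0\ne0$ the projection is never active, and $f_t$ does not converge. The same argument applies to the initialization $f_1=f_0$. ∎

## D Proof of Theorem 3

Write $\nu(g)=\eta[g]+(1-\eta)[H_k(g)]$, so that $\Phi(\nu(g))=H_{k+1}(g)$. The map $\alpha\mapsto w(\Phi(\sum_i\alpha_i\nu(g_i)))$ is continuous on the simplex. By Brouwer's theorem, (5) has a solution. Equations (4) and (5) use nonnegative weights on models already deployed, so the method is a convex ARM.

**The inner iteration.** Since $\rho\sqrt{1-\eta}=1/\rho$, inequality (1) gives
$$\|H_{k+1}(g)-H_k(g)\|\le\rho^{-k}R\le\frac\delta{4\rho}.\tag{9}$$
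Put $\Lambda=\sqrt{1+\rho^2}$. A direct calculation shows that
$$\rho^2\big(\eta+(1-\eta)\Lambda^2\big)=\Lambda^2 .\tag{10}$$
By (1), (10) and induction on $j$, every $H_j$ is $\Lambda$-Lipschitz.

**Two nearby anchors.** The anchors $g_0,\dots,g_{N(r)}$ cannot all be $r$-separated. So some anchor $g=g_n$ with $n\le N(r)$ is at distance less than $r$ from an earlier one. By (3), every $i<n$ with $w_i(g)>0$ then satisfies $\|g_i-g\|<2r$.

Compare the mixture $\sum_iw_i(g)\nu(g_i)$, whose minimizer is $g$, with $\nu(g)=\sum_iw_i(g)\nu(g)$. By (1) and (10),
$$\|g-H_{k+1}(g)\|^2\le\rho^2\sum_iw_i(g)\big(\eta+(1-\eta)\Lambda^2\big)\|g_i-g\|^2\le(2\Lambda r)^2 .$$

**Stability.** Let $h=H_k(g)$. By (2) and (9),
$$\|h-G(h)\|\le\frac\delta{4\rho}+\rho\eta\|g-h\|\le\frac\delta{4\rho}+\rho\eta\Big(2\Lambda r+\frac\delta{4\rho}\Big)\le\frac\delta2+2\rho\eta\Lambda r .$$
We have $\rho\eta=\rho(1-\rho^{-4})\le4(\rho-1)$ and $\Lambda\le\sqrt2\rho$. The last term is therefore at most $8\sqrt2\,\delta/24<\delta/2$, and $h$ is $\delta$-stable.

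The model $h$ is deployed within $N(r)+1$ stages. Each stage uses $k+1\le3+\log_\rho(4R/\delta)$ deployments. ∎

## E Proof of Theorem 4

Throughout this proof, put
$$m=R/\sigma\ge1,\qquad r=\sigma/300,\qquad\omega=r/80 .$$

**Step 1: a packing inside a hyperplane.** Choose $a,b\in\mathcal F$ with $\|b-a\|=R$, and put $u=(b-a)/R$. The *depth* $\zeta(f)=\langle b-f,u\rangle$ lies in $[0,R]$ on $\mathcal F$.

Take $N(\sigma)$ points that are $\sigma$-separated, and replace each by its midpoint with $a$. The new points are $\sigma/2$-separated and have depths in $[R/2,R]$. Divide this range into at most $9m$ intervals of length at most $\sigma/16$. Keep the points in the most populated interval, and let $\zeta_0\ge R/2$ be its left endpoint.

Move each kept point toward $b$ until its depth is $\zeta_0$. It travels at most $R\cdot\frac{\sigma/16}{R/2}=\sigma/8$. We obtain a $\sigma/4$-separated set $U\subset\mathcal F$ of constant depth $\zeta_0$, with
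$$n:=|U|\ge N(\sigma)/(9m).$$
By convexity,
$$\tfrac12\|b-q\|\le\zeta(q)\le\zeta_0\qquad\text{for all }q\in\operatorname{conv}(U\cup\{b\}).\tag{11}$$

**Step 2: chains.** A *chain* is a sequence $q_0=b,q_1,\dots,q_J$ in $\operatorname{conv}(U\cup\{b\})$, of nondecreasing depth, such that
$$\|q_{i+1}-q_i\|\le r,\qquad \|q_i-q_j\|\ge r\ \text{ whenever }|i-j|\ge2 .$$
Let $\xi(t)$ be its piecewise linear interpolation, extended by constants outside $[0,J]$. The curve $\xi$ is $r$-Lipschitz, and
$$\|\xi(t)-\xi(t')\|\ge r/\sqrt2\qquad\text{for }t,t'\in[0,J]\text{ with }|t-t'|\ge3 .\tag{12}$$

To see this, write $\xi(t)$ and $\xi(t')$ as the means of independent random points $X\in\{q_{\lfloor t\rfloor},q_{\lceil t\rceil}\}$ and $X'\in\{q_{\lfloor t'\rfloor},q_{\lceil t'\rceil}\}$. Their indices always differ by at least two, and each has variance at most $r^2/4$. Hence
$$\|\xi(t)-\xi(t')\|^2=\mathbb E\|X-X'\|^2-\operatorname{Var}X-\operatorname{Var}X'\ge r^2/2 .$$

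**Step 3: the vector field of a chain.** Let $d(f)$ be the distance from $f$ to the curve, attained at some $t_f\in[0,J]$. When $d(f)<4\omega=r/20$, define
$$s(f)=\min\Big\{t+\frac{30}r\|f-\xi(t)\|:\ t\in[0,J],\ \|f-\xi(t)\|\le\frac r3\Big\}.$$
By (12), any two admissible values of $t$ differ by less than $3$. Therefore
$$t_f-3\le s(f)\le t_f+\tfrac32 .\tag{13}$$
For the same reason, a minimizing $t$ satisfies $\|f-\xi(t)\|\le r/10+r/20$. It remains admissible for every point within $r/6$ of $f$. So $s$ is locally $30/r$-Lipschitz.

Let $\tau(d)$ equal $6$ for $d\le\omega$ and $-6$ for $d\ge2\omega$. Let $\lambda(d)$ equal $0$ for $d\le2\omega$ and $1$ for $d\ge3\omega$. Interpolate both linearly in between. Let $W(f)$ be the projection of $b-f$ onto the ball of radius $r$ about the origin. With $\tau$ and $\lambda$ evaluated at $d(f)$, put
$$V(f)=(1-\lambda)\big(\xi(s(f)+\tau)-f\big)+\lambda W(f).$$
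This is read as $V=W$ when $d\ge3\omega$. By convexity, $f+V(f)\in\mathcal F$.

On $\{d<4\omega\}$, the map $f\mapsto\xi(s+\tau)-f$ is locally Lipschitz with constant $30+960+1$. By (13), its norm is at most $9r+r/20$. The map $W$ is $1$-Lipschitz with norm at most $r$, and $\lambda$ is $80/r$-Lipschitz. So $V$ is locally Lipschitz there with constant $991+804<2000$. On $\{d>3\omega\}$ it equals $W$. These two relatively open sets cover the convex set $\mathcal F$, so $V$ is $2000$-Lipschitz.

**Step 4: the field is small only near the end.** We claim that
$$\|V(f)\|\ge\min\{\omega,\|f-q_J\|\}.\tag{14}$$
There are four cases.

1. Suppose $d\le\omega$. If $s+6>J$, then $V=q_J-f$. Otherwise (12) and (13) give $\|V\|\ge r/\sqrt2-\omega\ge\omega$.

2. Suppose $\omega\le d\le2\omega$. Then $f+V(f)$ lies on the curve, so $\|V\|\ge d\ge\omega$.

3. Suppose $d\ge3\omega$, or $2\omega\le d\le3\omega$ and $s\le6$. Then $V$ is a convex combination of $b-f$ and $W(f)$. These vectors point in the same direction and have norm at least $\min\{d,r\}\ge\omega$.

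4. Suppose $2\omega\le d\le3\omega$ and $s>6$. By (13), $0<s-6\le t_f-3$. Put
$$A_0=\xi(s-6)-\xi(t_f),\qquad W_0=W(\xi(t_f)),\qquad Z=(1-\lambda)A_0+\lambda W_0 .$$
By (12), both $A_0$ and $W_0$ have norm at least $r/\sqrt2$. Depth is nondecreasing along the curve, so $\langle A_0,u\rangle\ge0$. By (11), $\langle W_0,u\rangle\ge\|W_0\|/2$. Thus
$$\|Z\|\ge\tfrac\lambda2\|W_0\|\qquad\text{and}\qquad\|Z\|\ge(1-\lambda)\|A_0\|-\lambda\|W_0\| .$$
Adding four times the first inequality to the second gives $5\|Z\|\ge r/\sqrt2$, so $\|Z\|\ge10\omega$. Finally, $\|V-Z\|\le d\le3\omega$.

This proves (14).

**Step 5: extending a chain changes the field only locally.** Suppose two chains share $q_0,\dots,q_j$, and both curves stay more than $8r$ from $f$ for all $t\ge j$. Then their fields agree at $f$.

Indeed, if $f$ is at least $4\omega$ from the shared part, both fields equal $W(f)$. Otherwise $d(f)$, $t_f$ and $s(f)$ are the same for both chains. Also $r(j-t_f)>8r-r/20$. By (13), $s+\tau\le t_f+7.5<j$, so both fields use only the shared part.

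Now let $v_0=b$, let $v_1,v_2,\dots\in U$, and let $E_k$ be the segment $[v_{k-1},v_k]$. Starting from the chain $(b)$, we build chains ending at $v_1,v_2,\dots$ in turn. Step $k$ has two parts.

- Find the first chain point $q_j$ within distance $r$ of $E_k$, and delete all later points.
- Until $v_k$ is reached, append the point of $E_k$ closest to $v_k$ among those within distance $r$ of the current last point.

The result is a chain. Points before $q_j$ are more than $r$ from $E_k$. From $q_j$ onward, the greedy choice keeps nonconsecutive points more than $r$ apart. Depth increases along $E_1$ and takes its maximal value $\zeta_0$ on all later segments. Let $V_k$ be the field of the chain after step $k$.

Suppose $k\ge2$ and $E_k$ is more than $9r$ from each of $E_1,\dots,E_{k-2}$. Then $q_j$ was appended in step $k-1$, counting $b$ as part of step $1$. So the deleted part of the curve is the segment $[q_j,v_{k-1}]$. By convexity of the distance to $E_k$, both the deleted part and the new part lie within $r$ of $E_k$. Under this supposition, therefore,
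$$V_k(f)=V_{k-1}(f)\qquad\text{whenever }\operatorname{dist}(f,E_k)>9r .\tag{15}$$

**Step 6: an obstacle blocks few segments.** Let $X\subset\mathcal F$ be a point or a segment. Say that $X$ *blocks* a pair $(v,v')\in U^2$ if $\operatorname{dist}([v,v'],X)\le9r$. We claim that $X$ blocks at most $Kn$ pairs, where $K=600m^2$.

Fix $v$. Suppose that $(1-t)v+tv'$ is within $9r$ of $X$ for some $t\in[\frac12,1]$. Then $v'$ is within $18r$ of the affine hull of $X\cup\{v\}$, which has dimension at most two. Project all such points $v'$ onto this hull. The projections lie within $R$ of $v$, and they are separated by at least $\sigma/4-36r\ge\sigma/8$.

Comparing areas shows that there are at most $(1+16m)^2\le289m^2$ of them. The case $t\le\frac12$ is symmetric, which proves the claim.

**Step 7: the hard instances.** Put $\theta=\min\{\rho-1,1\}/4000$ and $T_k(f)=f+\theta V_k(f)$. Each $T_k$ maps $\mathcal F$ into itself and has Lipschitz constant at most $1+2000\theta<\rho$. Realize these maps by Lemma 2, with a common loss. By (14) and Schauder's theorem, $v_k$ is the unique stable point of $T_k$.

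Consider an algorithm that makes $Q$ deployments $x_1,\dots,x_Q\in\mathcal F$. We simulate it, answering $x_k$ according to $T_k$. The $2k-1$ obstacles
$$\mathcal O_k=\{x_1,\dots,x_k,E_1,\dots,E_{k-1}\}$$
depend only on $v_1,\dots,v_{k-1}$ and the algorithm's randomness. Call the simulation *clear* if, for each $1\le k\le Q$, no member of $\mathcal O_k$ blocks $(v_k,v_{k+1})$.

In a clear simulation, (15) gives $V_{k+1}(x_i)=V_k(x_i)$ for all $i\le k\le Q$. The simulation thus coincides with the true run on $T_{Q+1}$. Every $x_i$ is also more than $9r$ from $v_{Q+1}$. By (14),
$$\|T_{Q+1}(x_i)-x_i\|\ge\theta\omega=\frac{\min\{\rho-1,1\}\,\sigma}{9.6\cdot10^7}>\delta .$$
So the algorithm fails on $T_{Q+1}$. It remains to produce clear simulations.

*Deterministic algorithms.* Suppose $Q<n/(8K)$. Call $v\in U$ *$k$-free* if $\mathcal O_k$ blocks at most $n/2$ of the pairs $(v,v')$. By Step 6, for $k\le Q$ fewer than $4kK<n/2$ points fail to be $k$-free.

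Choose $v_1$ to be $1$-free. A $k$-free point $v_k$ has at least $n/2$ unblocked continuations, and $\mathcal O_{k+1}$ is determined before $v_{k+1}$ is chosen. So we can choose an unblocked $v_{k+1}$ that is also $(k+1)$-free when $k<Q$. The resulting simulation is clear. A correct algorithm therefore needs
$$Q\ge\frac n{8K}\ge\frac{N(\sigma)}{43200\,m^3}\ge B .$$

*Randomized algorithms.* Draw $v_1,\dots,v_{Q+1}$ uniformly from $U$, independently of each other and of the algorithm. The pair $(v_k,v_{k+1})$ is independent of $\mathcal O_k$, so it is blocked with probability at most $(2k-1)K/n$. The algorithm thus succeeds on the random instance $T_{Q+1}$ with probability at most $Q^2K/n$. Success with probability $1/2$ on every instance requires $Q^2\ge n/(2K)\ge B$. ∎

## F Proof of Proposition 5

Take features $n\ge0$ with $p(n)=(1-L^2)L^{2n}$. Let $\mathcal F$ be the convex compact class of all functions with values in $[0,1]$. The map
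$$T(f)=(1,f(0),f(1),\dots)$$
multiplies distances by exactly $L$, and its fixed point is $f_{\rm PS}\equiv1$. Realize it by Lemma 2, and start from $f_0=0$.

By (7) and induction, $f_t(n)=0$ for all $n\ge t$, whatever the weights. Hence
$$\|f_t-f_{\rm PS}\|^2\ge\sum_{n\ge t}p(n)=L^{2t}=L^{2t}\|f_0-f_{\rm PS}\|^2 .\qquad∎$$

## G Limitations

Our bounds count deployments. Computing the weights requires solving fixed-point problems on stored data, and the hardness results of Anagnostides et al. make an efficient general method unlikely. Theorem 1(i) gives no rate, and Theorem 3 uses a different ARM that needs an upper bound on $\rho$.

Theorems 3 and 4 match only up to polynomial factors and a constant change of scale, so sharper bounds exist for special domains such as low-dimensional cubes. For randomized algorithms a quadratic gap remains. The instances in Theorem 2(i) and Proposition 5 are infinite-dimensional. Like Khorsandi et al., we assume exact access to the induced distributions.
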